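# A PARITY LAW FOR THE AUGMENTED LAGRANGE EMBEDDING ON A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Augmented Lagrangian embedding joins a nonlinear program with $m$ equality constraints to a quadratic saddle problem in the variables $(x,\lambda)$. For computations it has been made compact by the constraint $\|x\|^2+\|\lambda\|^2\le p$. We ask whether the path of stationary points can then end at a minimizer where this constraint is active. For $C^3$ data and a non-degenerate minimizer of this kind, the answer depends only on the parity of $m$. If $m$ is odd, the path misses the minimizer for almost every choice of the parameters of the embedding. If $m$ is even, it reaches the minimizer for almost every choice in a non-empty open set. For generic linear data, the standard parameters and large $p$, we give an exact criterion for success. With Gaussian data it holds with probability $2^{-m}$ for even $m$, and never for odd $m$.

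**Keywords:** Augmented Lagrangian Method, path-following, stationary index, compactification.

**AMS Subject Classification:** 90C31, 90C30, 65H20.

## 1. INTRODUCTION

Let $1\le m<n$, $f\in C^3(\mathbb R^n,\mathbb R)$ and $h\in C^3(\mathbb R^n,\mathbb R^m)$. Our starting point is the problem

$$(P)\qquad \min f(x)\quad \text{s.t.}\quad h(x)=0 .$$

Dentcheva, Guddat, Rückmann and Wendler [5] interpreted the multiplier method for $P$ as path-following, and observed that in the worst case all components of the set of generalized critical points have to be found. Bouza-Allende and Guddat [2] studied the generic regularity of the embedding in the sense of Jongen, Jonker and Twilt (JJT) [8]. In [3] they constructed another generically regular multiplier embedding.

For the computations in [2], a ball constraint is added so that every member of the family has a solution. For $0\le t<1$ this gives

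$$P(t):\quad\begin{aligned}\min_{x,\lambda}\ \ &t\Big[f(x)-\lambda^Th(x)+\Big(\frac t{1-t}\Big)^2\|h(x)\|^2\Big]\\&+(1-t)\big[(x-x_0)^TA(x-x_0)-\|\lambda-\lambda_0\|^2\big]\\ \text{s.t.}\ \ &\|x\|^2+\|\lambda\|^2\le p .\end{aligned}\tag{1}$$

The path starts at the saddle point $(x_0,\lambda_0)$. Its target is now a solution of

$$(P_p)\qquad \min f(x)\quad\text{s.t.}\quad h(x)=0,\quad \|x\|^2\le p .$$

If $P$ is unbounded, or if its solutions are too far away, this target may lie on the sphere. That is the case in the second example of [2]. The regularity theorems do not say where the path ends, and to our knowledge the following question has not been asked: *can the path of (1) reach a minimizer on the sphere?*

We answer it for every non-degenerate minimizer of this kind. Throughout, the path consists of stationary points and no jumps are allowed.

- If $m$ is odd, the minimizer is not reached for any regular parameters $(A,x_0,\lambda_0)$, and almost all parameters are regular (Theorem 1). For a convex problem with such a minimizer, the path then returns to $t=0$.
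- If $m$ is even, the minimizer is reached for all regular parameters in a non-empty open set (Theorem 2). So parity is the only obstruction.
- For generic linear data, the parameters $(I,0,0)$ used in [2] and large $p$, the path succeeds exactly when $m$ is even and $m$ explicit sign conditions hold (Theorem 3).

The relation between the index of a stationary point and the direction of the path is classical, see Kojima and Hirabayashi [9] and [7], [8]. The use of a generic starting point goes back to Chow, Mallet-Paret and Yorke [4]. The tridiagonal reduction in the proof of Theorem 2 is borrowed from the Lanczos approach to trust-region problems [6]. What we add is the effect of the ball on the index, the converse for even $m$, and the criterion in the linear case.

Section 2 collects the tools from one-parametric optimization, and Section 3 applies them to (1). In Section 4 we re-examine the example of [2] mentioned above. Section 5 contains the three theorems.

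## 2. PRELIMINARY NOTIONS AND NOTATION

Let $\Psi_s(z)$ be a $C^3$ function of $(z,s)\in\mathbb R^N\times\mathbb R$ and let $p>0$. For $s\ge0$ consider the minimization of $\Psi_s$ on the ball $\|z\|^2\le p$. The point $(z,s)$ is *stationary* if, for some $\nu$,

$$\nabla\Psi_s(z)+2\nu z=0,\qquad \nu\ge0,\qquad \|z\|^2\le p,\qquad \nu\,(p-\|z\|^2)=0. \tag{2}$$

The set $\Sigma$ of stationary points is closed, and $\nu=-z^T\nabla\Psi_s(z)/(2p)$ is continuous on it. We put $\Sigma_+=\Sigma\cap\{s>0\}$.

Let $H=\nabla^2\Psi_s(z)+2\nu I$. A stationary point is of *Type 1* if either $\|z\|^2<p$ and $H$ is non-singular, or $\nu>0$ and the restriction $H|_{z^\perp}$ is non-singular. Its *index* is the number of negative eigenvalues of $H$ or of $H|_{z^\perp}$, respectively.

Following [9], we describe $\Sigma$ by the maps

$$F^-(z,\eta,s)=\begin{pmatrix}\nabla\Psi_s(z)\\ p-\|z\|^2+\eta\end{pmatrix},\qquad F^+(z,\eta,s)=\begin{pmatrix}\nabla\Psi_s(z)+2\eta z\\ p-\|z\|^2\end{pmatrix}$$

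and by their common restriction $F^0(z,s)$ to $\eta=0$.

**Definition 1:** The family is *regular* if, for $s>0$, the Jacobian has full row rank at every zero of $F^-$ with $\eta\le0$, at every zero of $F^+$ with $\eta\ge0$, and at every zero of $F^0$.

On a ball only the JJT Types 1, 2 and 3 can occur, and their definitions imply these rank conditions, see [7], [8]. Hence a family that is JJT-regular for $s>0$ is regular.

**Lemma 1** (Parametric Sard Lemma, cf. [4]). *Let $O\subset\mathbb R^q$ and $W\subset\mathbb R^l$ be open, and let $\varphi:O\times W\to\mathbb R^r$ be of class $C^k$ with $k>\max\{0,q-r\}$. If $0$ is a regular value of $\varphi$, then it is a regular value of $\varphi(\cdot,w)$ for almost every $w\in W$.*

The next lemma is the orientation rule of [9] in our setting.

**Lemma 2.** *For a regular family, $\Sigma_+$ is a piecewise $C^1$ one-dimensional manifold without boundary. It has an orientation for which $\dot s$ has the sign $(-1)^j$ at every point of Type 1 and index $j$.*

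**Proof:** Setting $\eta=\nu+\|z\|^2-p$ identifies $\Sigma_+$ with the union of the curves $\{F^-=0,\ \eta\le0\}$ and $\{F^+=0,\ \eta\ge0\}$. At a common point $DF^0$ is non-singular, so both curves are graphs over $\eta$ and they join to a manifold.

Orient each curve by the vector of signed maximal minors of $DF^\pm$, so that

$$\dot s=\det D_{(z,\eta)}F^\pm,\qquad \dot\eta=-\det D_{(z,s)}F^\pm .$$

At $\eta=0$ both curves have $\dot\eta=-\det DF^0\ne0$, so the orientations are compatible. Finally, $\det D_{(z,\eta)}F^-=\det H$, and an orthonormal basis containing $z/\|z\|$ gives

$$\det D_{(z,\eta)}F^+=\det\begin{pmatrix}H&2z\\-2z^T&0\end{pmatrix}=4p\,\det(H|_{z^\perp}).\qquad\square$$

We write $J=J(x)$ for the Jacobian of $h$ and put $g(x)=p-\|x\|^2$.

**Definition 2:** A point $x^*$ with $h(x^*)=0$ and $g(x^*)=0$ is a *non-degenerate boundary point* of $P_p$ if

(a) the vectors $x^*,\nabla h_1(x^*),\dots,\nabla h_m(x^*)$ are linearly independent;

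(b) $\nabla f(x^*)-J(x^*)^Ty^*+2\mu^*x^*=0$ for some $y^*\in\mathbb R^m$ and $\mu^*>0$;

(c) $L^*=\nabla^2f(x^*)-\sum_i y_i^*\nabla^2h_i(x^*)+2\mu^*I$ is non-singular on $T^*=\{\xi: J(x^*)\xi=0,\ \xi^Tx^*=0\}$.

Its *index* is the number of negative eigenvalues of $L^*|_{T^*}$. If the index is $0$, we call $x^*$ a *non-degenerate boundary minimizer*.

## 3. THE EMBEDDING WITH THE BALL CONSTRAINT

The parameters $\omega=(A,x_0,\lambda_0)$ are always chosen with $A$ symmetric positive definite and $\|x_0\|^2+\|\lambda_0\|^2<p$. Put $z=(x,\lambda)$, $z_0=(x_0,\lambda_0)$ and $s=t/(1-t)$. After division by $1-t$, the objective function of (1) becomes

$$\Psi_s(z)=sf-s\lambda^Th+s^3\|h\|^2+(x-x_0)^TA(x-x_0)-\|\lambda-\lambda_0\|^2 .$$

We call $\omega$ *regular* if this family is regular. With $y=\lambda-2s^2h(x)$, the equation in (2) reads

$$s(\nabla f-J^Ty)+2A(x-x_0)+2\nu x=0, \tag{3}$$

$$2(\nu-1)\lambda=s\,h-2\lambda_0 . \tag{4}$$

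If $\lambda_0=0$, then (4) gives

$$y=\theta\lambda,\qquad \theta=1-4s(\nu-1). \tag{5}$$

The point $(z_0,0)$ is of Type 1 and has index $m$. Near it, $\Sigma$ is a graph over $s$. The *path* $\Gamma$ is the connected component of $\Sigma_+$ that contains this graph for small $s>0$. We say that $\Gamma$ *reaches* $x^*$ if it contains a sequence with $s\to\infty$ and $x\to x^*$.

**Proposition 3.1.** *For every $A$, the parameter $\omega$ is regular for almost every $z_0$. If $\omega$ is regular, then $\Gamma$ is homeomorphic to $\mathbb R$. One end tends to $(z_0,0)$, and along the other end either $s\to\infty$ or $s\to0$.*

In the last case we say that $\Gamma$ *returns to $t=0$*.

**Proof:** The derivative of $\nabla\Psi_s$ with respect to $z_0$ is $\operatorname{diag}(-2A,2I)$. The last components of $F^-,F^+,F^0$ do not depend on $z_0$, and their gradients do not vanish at their zeros. The three maps are $C^2$, so Lemma 1 gives the first assertion.

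By Lemma 2, the non-compact component $\Gamma$ is homeomorphic to $\mathbb R$. The sets $\Gamma\cap\{1/j\le s\le j\}$ are compact, so each end eventually leaves each of them. $\square$

The non-regular parameters form a $\sigma$-compact set, so by Fubini's theorem almost every $\omega$ is regular.

The $\lambda$-block of $H$ is $2(\nu-1)I$. It is negative definite at the start and positive definite for $\nu>1$. The next result shows that the $m$ negative directions are indeed lost near a boundary point.

**Proposition 3.2.** *Let $x^*$ be a non-degenerate boundary point of index $k$, and fix $\omega$. There is a $C^1$ curve $(z^*(s),s)$, $s\ge s_1$, of stationary points of Type 1 and index $k$, with $z^*(s)\to(x^*,0)$. Every sequence in $\Sigma$ with $s\to\infty$ and $x\to x^*$ eventually lies on this curve.*

**Proof:** Put $\varepsilon=1/s$ and $\mu=\nu/s$. The stationary points on the sphere are the solutions with $\mu\ge0$ of

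$$\begin{aligned}\nabla f-J^Ty+2\mu x+2\varepsilon A(x-x_0)&=0,\\ 2h+\varepsilon^2(y-\lambda)&=0,\\ 2(\mu-\varepsilon)\lambda-h+2\varepsilon\lambda_0&=0,\\ \|x\|^2+\|\lambda\|^2&=p .\end{aligned}\tag{6}$$

At $\varepsilon=0$ this system has the solution $(x,\lambda,y,\mu)=(x^*,0,y^*,\mu^*)$. Let $(\xi,\zeta,\dot y,\dot\mu)$ lie in the kernel of its Jacobian there. The last three equations give $\xi\in T^*$ and $\zeta=0$. The first gives $L^*\xi=J^T\dot y-2\dot\mu x^*$. Hence $\xi=0$ by (c), and $(\dot y,\dot\mu)=0$ by (a). The implicit function theorem provides a locally unique solution curve.

Along a sequence as in the statement, the ball constraint forces $\lambda\to0$. The first equation of (6) holds at all points of $\Sigma_+$, and together with (a) it gives $(y,\mu)\to(y^*,\mu^*)$. So eventually $\mu>0$, the whole system (6) holds, and the sequence lies on the curve.

On the curve, the quadratic form of $H/s$ at $(\xi,\zeta)$ is

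$$\xi^TL_s\xi+2s^2\|J\xi\|^2-2\zeta^TJ\xi+2(\mu-\varepsilon)\|\zeta\|^2,$$

where $L_s=\nabla^2f-\sum_i y_i\nabla^2h_i+2\mu I+2\varepsilon A\to L^*$. By (a), the map $(\xi,\zeta)\mapsto J\xi$ from $z^\perp$ to $\mathbb R^m$ is onto for large $s$ and in the limit. Choose a basis of its kernel and preimages of the unit vectors, all convergent as $s\to\infty$, and divide the preimages by $s$. In this basis of $z^\perp$ the matrix of the form tends to $\operatorname{diag}(E,2I_m)$, where $E$ represents $\xi^TL^*\xi+2\mu^*\|\zeta\|^2$ on $T^*\times\mathbb R^m$. The limit is non-singular and has index $k$. $\square$

We also need an estimate that holds for all $s$ and all parameters. Write $v=x-x^*$.

**Proposition 3.3.** *Let $x^*$ be a non-degenerate boundary minimizer. There are a closed ball $U$ centred at $x^*$, a continuous vector field $V(x)=v+O(\|v\|^2)$ on $U$, and constants $\gamma,C_1>0$, all independent of $\omega$, such that*

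$$\gamma s\|v\|^2+2V(x)^TA(x-x_0)\le C_1 \tag{7}$$

*at every point of $\Sigma$ with $x\in U$. If $f$ is convex and $h$ is affine, then (7) holds on all of $\Sigma$ with $V=v$.*

**Proof:** We first find $V$ such that, for $x\in U$ with $g(x)\ge0$,

$$JV=h,\qquad 2x^TV\ge-g,\qquad \nabla f^TV\ge\gamma\|v\|^2-C\|h\|. \tag{8}$$

Let $G=(h,g)$. Near $x^*$ the matrix $DG=DG(x)$ has full row rank, and we set

$$V=v+DG^T(DG\,DG^T)^{-1}(G-DG\,v).$$

Then $V=v+O(\|v\|^2)$ and $DG\,V=G$, which gives the first two relations. The function $f-y^{*T}h-\mu^*g$ has gradient $0$ and Hessian $L^*$ at $x^*$. Therefore

$$\nabla f^TV=v^TL^*v+y^{*T}h+\mu^*g+O(\|v\|^3).$$

Since $L^*$ is positive definite on $\ker DG(x^*)$, there are $\gamma,C_0>0$ with

$$v^TL^*v\ge2\gamma\|v\|^2-C_0\|DG(x^*)v\|^2=2\gamma\|v\|^2-C_0(\|h\|^2+g^2)+O(\|v\|^3).$$

For small $g\ge0$ we have $\mu^*g\ge C_0g^2$. So the third relation holds if $U$ is small.

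In the convex case take $V=v$ on the whole set $\{g\ge0\}$. Then $Jv=h$, $2x^Tv=\|v\|^2-g$, and

$$\nabla f(x)^Tv\ge\nabla f(x^*)^Tv=y^{*T}h+\mu^*(\|v\|^2+g).$$

So (8) holds again.

At a stationary point, complementarity and (4) give

$$\nu g=\nu\|\lambda\|^2=\tfrac s2\lambda^Th+\lambda^T(\lambda-\lambda_0).$$

Multiply (3) by $V$, and use this identity, (8) and $\|\lambda\|,\|\lambda_0\|\le\sqrt p$. With $C'=C+\frac32\sqrt p$ we obtain

$$\gamma s\|v\|^2+2V^TA(x-x_0)\le C's\|h\|-2s^3\|h\|^2+2p .$$

For $s\le1$ the right-hand side is bounded because $h$ is bounded on the ball. For $s\ge1$ it is at most $C'^2/8+2p$. $\square$

## 4. AN ILLUSTRATIVE EXAMPLE

The second test problem of [2] is

$$\min x_2\quad\text{s.t.}\quad \varphi(x_1)-x_2=0,\qquad \varphi(u)=1+u(1-u)^2, \tag{9}$$

with $p=500$ and $\omega=(I,0,0)$. The solution of $P_p$ is $x^*\approx(-2.229,-22.249)$. Both coordinates are negative and $\varphi'(x_1^*)>0$. So (a) holds, $2\mu^*=-1/(x_2^*+x_1^*/\varphi'(x_1^*))>0$, and $T^*=\{0\}$. Thus $x^*$ is a non-degenerate boundary minimizer.

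**Proposition 4.1.** *For these data, $t<0.99$ on all of $\Gamma$.*

**Proof:** With $r=s/(1+\nu)$, equation (3) becomes

$$x_1=\tfrac r2\,y\,\varphi'(x_1),\qquad x_2=-\tfrac r2(1+y).$$

If $y=0$ at a point of $\Sigma_+$, then $x=(0,-r/2)$, so $h>0$ and $\lambda=2s^2h>0$. By (5), $\lambda=0$ would imply $y=0$. Hence $\lambda$ has no zero on $\Sigma_+$.

Near the start $\lambda=-sh/2<0$, and also $y<0$ and $x_1<0$. By connectedness, $\lambda<0$ on $\Gamma$. Then $y$ has no zero on $\Gamma$, so $y<0$. Since $\varphi'(0)=1$, the coordinate $x_1$ has no zero either, so $x_1<0$.

It follows that $\theta=y/\lambda>0$, that is, $\nu<1+1/(4s)$. For $u<0$ we have $\varphi'(u)=1-4u+3u^2>4|u|$. Therefore

$$\frac r2=-x_2+\frac{|x_1|}{\varphi'(x_1)}<\sqrt{500}+\frac14<22.62 .$$

So $s=r(1+\nu)<45.24\,(2+1/(4s))$. This gives $s<91$ and $t<91/92<0.99$. $\square$

In [2] a run is reported that passes one point of Type 2 and two points of Type 3 and ends at $(x^*,0)$. A curve that starts in the interior, has only one point of Type 2 and ends with $\nu>0$ consists of stationary points. So, for the embedding and parameters stated there, the run cannot have stayed on one curve. Presumably a predictor step moved to another component; we have not repeated the computation. The genericity theorems of [2] concern the embedding without the ball and are not affected.

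Display (14) of [2] is centred at $(1,1)$ and omits the factor $t$. We have followed the definition of the embedding and the parameters announced in the text. Theorem 1 below shows that no other regular choice of the centre would help.

## 5. MAIN RESULTS

We begin with the obstruction.

**Theorem 1.** *Let $x^*$ be a non-degenerate boundary point of index $k$, and let $\omega$ be regular. If $\Gamma$ reaches $x^*$, then it converges to $(x^*,0)$ and*

$$k\equiv m\pmod 2 .$$

*In particular, for odd $m$ the path reaches no non-degenerate boundary minimizer.*

**Proof:** Orient $\Gamma$ away from its starting point. Near the start $\dot s>0$ and the index is $m$. By Lemma 2, $\dot s$ therefore has the sign $(-1)^{j+m}$ at every point of Type 1 and index $j$.

If $\Gamma$ reaches $x^*$, it meets the curve of Proposition 3.2 and hence contains it. That curve is a closed connected subset of $\Gamma\cong\mathbb R$ on which $s$ is unbounded. So it is the final ray of $\Gamma$, and it is traversed with $\dot s>0$. Its index is $k$, whence $(-1)^{k+m}=1$. $\square$

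**Corollary 5.1.** *Let $f$ be convex and $h$ affine, and suppose that $P_p$ has a non-degenerate boundary minimizer $x^*$. For regular $\omega$, the path either reaches $x^*$ or returns to $t=0$. If $m$ is odd, it returns to $t=0$.*

**Proof:** If $s\to\infty$ along $\Gamma$, then $x\to x^*$ by (7). Apply Proposition 3.1 and Theorem 1. $\square$

For even $m$ the path still has to lose $m$ negative directions on its way to a minimizer. We now show that the parameters can always be chosen so that it does.

**Theorem 2.** *Let $m$ be even and let $x^*$ be a non-degenerate boundary minimizer. There is a non-empty open set $\Omega$ of parameters such that $\Gamma$ reaches $x^*$ for every regular $\omega\in\Omega$, and hence for almost every $\omega\in\Omega$.*

**Proof:** We keep $x$ near $x^*$ by taking $A$ large. We also arrange a thin strip around $s=1$ which the path can cross only once.

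First step: **Choice of the parameters.**

Since $J(x^*)$ has full row rank, there is a positive definite $A_1$ such that $J(x^*)A_1^{-1}J(x^*)^T$ has $m$ distinct eigenvalues. Let $e$ be a unit vector orthogonal to none of its eigenvectors. Then $e$ is a cyclic vector of this matrix. Shrink the ball $U$ of Proposition 3.3 so that $V^TA_1v>0$ on $\partial U$.

The map $(h,g)$ is a submersion at $x^*$. So for small $\beta>0$ there is a point $x_0$, tending to $x^*$ as $\beta\to0$, with

$$h(x_0)=\beta e,\qquad g(x_0)=\beta .$$

Put $J_0=J(x_0)$ and $K=J_0A_1^{-1}J_0^T$. Fix $\beta<1$ so small that $x_0\in\operatorname{int}U$, that $V^TA_1(x-x_0)>0$ on $\partial U$, and that $e$ is cyclic for $K$. For large $\alpha$ define

$$A=\alpha A_1,\qquad \lambda_0=\frac\beta2e-\frac1{4\alpha}J_0A_1^{-1}w,\qquad w=\nabla f(x_0)+2\beta J_0^Te+2x_0 .$$

Then $\|z_0\|^2\to p-\beta+\beta^2/4<p$ as $\alpha\to\infty$. For large $\alpha$ we have $2V^TA(x-x_0)>C_1$ on $\partial U$, and (7) yields:

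**(A)** No point of $\Sigma$ has $x\in\partial U$.

Second step: **The interior points with $s\le2$.**

If $\nu=0$, then (4) gives $\lambda=\lambda_0-sh(x)/2$. After this substitution, (3) is the fixed point equation

$$x=x_0-\frac s{2\alpha}A_1^{-1}(\nabla f-J^Ty).$$

For large $\alpha$ and $0\le s\le2$, the right-hand side is a contraction of $\{\|x\|^2\le p\}$ into itself. Its fixed point satisfies $x=x_0+O(1/\alpha)$ and $\lambda=(1-s)\beta e/2+O(1/\alpha)$. Hence $\|z\|^2\le p-\beta+\beta^2/4+O(1/\alpha)<p$, and we have:

**(B)** The stationary points with $\nu=0$ and $0\le s\le2$ form a continuous graph over $[0,2]$, contained in the open ball.

Third step: **The points on the sphere near $s=1$.**

Let $e_1=e,e_2,\dots,e_m$ be obtained from $e,Ke,\dots,K^{m-1}e$ by Gram–Schmidt orthonormalization. In this basis $K$ is tridiagonal, with positive off-diagonal entries $k_1,\dots,k_{m-1}$. Fix $\tau_0>\|K\|/\sqrt\beta$.

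**Lemma 3.** *Suppose that $\kappa,\tau\in\mathbb R$ and*

$$(\kappa I-K)\lambda=2\beta\tau e_1,\qquad \|\lambda\|^2=\beta . \tag{10}$$

*Then $e_m^T\lambda\ne0$. If $|\tau|=\tau_0$, then $e_m^T\lambda$ has the sign of $\tau$.*

**Proof of Lemma 3:** If $e_m^T\lambda=0$, the rows $m,m-1,\dots,2$ of the linear system show successively that all components of $\lambda$ vanish. This is impossible. Multiplication by the adjugate matrix gives

$$\det(\kappa I-K)\;e_m^T\lambda=2\beta\tau\,k_1\cdots k_{m-1}.$$

If $|\tau|=\tau_0$, then $(|\kappa|+\|K\|)\sqrt\beta\ge2\beta\tau_0$, so $|\kappa|>\|K\|$. Thus $\kappa I-K$ is positive or negative definite. Since $m$ is even, its determinant is positive in both cases. $\square$

Now consider stationary points with $\|z\|^2=p$ in the strip $s=1+\tau/\alpha$, $|\tau|\le\tau_0$. All estimates below are uniform over these points as $\alpha\to\infty$. Multiplying the equation in (2) by $z-z_0$ gives

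$$2\alpha(x-x_0)^TA_1(x-x_0)+2\nu\,z^T(z-z_0)=O(1).$$

Here $z^T(z-z_0)\ge p-\sqrt p\,\|z_0\|$ is positive and bounded away from zero. So $\nu=O(1)$. By (3), the vector $\xi=\alpha(x-x_0)$ is bounded, and therefore $\|\lambda\|^2=\beta+O(1/\alpha)$.

Put $\kappa=4\alpha(\nu-1)$. Multiplying (4) by $2\alpha$ and expanding $h$ at $x_0$, we get

$$\kappa\lambda=2\beta\tau e+2J_0\xi+J_0A_1^{-1}w+O(1/\alpha).$$

So $\kappa$ is bounded and $\nu=1+O(1/\alpha)$. Then (3) gives $2A_1\xi=J_0^T\lambda-w+O(1/\alpha)$. Substitution yields

$$(\kappa I-K)\lambda=2\beta\tau e+O(1/\alpha).$$

Thus $(\lambda,\kappa,\tau)$ stays bounded, and all its limit points solve (10). By Lemma 3, the following holds for large $\alpha>\tau_0$:

**(C)** At the stationary points on the sphere with $|s-1|\le\tau_0/\alpha$, the number $e_m^T\lambda$ is non-zero. It is positive for $s=1+\tau_0/\alpha$ and negative for $s=1-\tau_0/\alpha$.

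Fourth step: **The end of the path.**

Fix $\alpha$ so that (A), (B) and (C) hold. These properties, and $x_0\in\operatorname{int}U$, persist on a neighbourhood $\Omega$ of the chosen parameter. For (A) and (C) this follows from compactness, using the strict inequality on $\partial U$ and the fact that limits of stationary points are stationary. For (B) it follows from the contraction argument.

Let $\omega\in\Omega$ be regular. The graph in (B), taken over $(0,2]$, is an initial ray of $\Gamma$. Suppose that $\Gamma$ returns to $t=0$. Then a later subarc lies in the strip and joins its two edges. It is disjoint from the initial ray, so by (B) it lies on the sphere. By (C), $e_m^T\lambda$ changes sign on this subarc without vanishing, a contradiction.

Hence $s\to\infty$ along $\Gamma$. By (A) the component $x$ stays in $U$, and (7) gives $x\to x^*$. $\square$

**Remark 1.** The set $\Omega$ is constructed from $x^*$. Theorem 2 tells us which minimizers can be reached, but it is not a rule for choosing the parameters in practice.

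We therefore turn to the fixed parameters $(I,0,0)$. For generic linear data and large $p$, the outcome can be determined completely.

**Theorem 3.** *Let $f(x)=c^Tx$, $h(x)=Bx-d$ and $\omega=(I,0,0)$. Assume that $c$ is not in the range of $B^T$, that $BB^T$ has eigenvalues $0<\sigma_1^2<\dots<\sigma_m^2$ with unit eigenvectors $u_1,\dots,u_m$, and that the numbers*

$$\pi_i=(u_i^TBc)(u_i^Td),\qquad i=1,\dots,m,$$

*are non-zero. Then, for all sufficiently large $p$, the parameter $\omega$ is regular and the following holds. If $m$ is even and all $\pi_i$ are negative, $\Gamma$ reaches the unique solution of $P_p$. In every other case $\Gamma$ returns to $t=0$.*

**Proof:** After orthogonal changes of $x$ and $\lambda$ we may write

$$x=(x_1,\dots,x_m,\hat x),\qquad c=(c_1,\dots,c_m,\hat c),\qquad h_i=\sigma_ix_i-d_i,$$

with $\sigma_i>0$, $\hat c\ne0$ and $\pi_i=\sigma_ic_id_i$. Let $p>p_0=\sum_id_i^2/\sigma_i^2$. The unique solution of $P_p$ has $x_i=d_i/\sigma_i$ and $\hat x=-\sqrt{p-p_0}\,\hat c/\|\hat c\|$. It is a non-degenerate boundary minimizer, with $2\mu^*=\|\hat c\|/\sqrt{p-p_0}$ and $L^*=2\mu^*I$.

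First step: **Reduction of the equations.**

We use $r=s/(1+\nu)>0$ and $\nu\ge0$ as coordinates in place of $(s,\nu)$. Put

$$a=\frac{r\theta}2=\frac r2-2r^2(\nu^2-1),\qquad b=\frac{2(\nu-1)}{r(1+\nu)},$$

$$D_i=b-\sigma_i^2a,\qquad r_i=-\frac{2d_i}{\sigma_ic_i}.$$

Note that $r_i>0$ exactly when $\pi_i<0$. Equation (4) reads $h=b\lambda$. We use it to replace $y$ by $\theta\lambda$ in (3), and then eliminate $x$ from (4). These invertible row operations give the equivalent system

$$x_i=\sigma_ia\lambda_i-\tfrac r2c_i,\qquad \hat x=-\tfrac r2\hat c, \tag{11}$$

$$D_i\lambda_i+\tfrac12\sigma_ic_i(r-r_i)=0,\qquad i=1,\dots,m. \tag{12}$$

If $\nu\le1$, then $b\le0<a$ and all $D_i$ are negative. If $a\le0$, then $\nu>1$, $b>0$ and all $D_i$ are positive. In particular $(a,b)\ne(0,0)$, so at most one $D_i$ vanishes at any point. Moreover, $\partial D_i/\partial\nu>0$.

Second step: **Regularity.**

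The Jacobian of (11)–(12) has full row rank at each solution. This is clear if no $D_i$ vanishes. If $D_i=0$, the $i$-th equation of (12) has a non-zero derivative with respect to $\nu$ when $\lambda_i\ne0$, and with respect to $r$ when $\lambda_i=0$. For $\nu=0$ the Jacobian with respect to $z$ alone is non-singular, which gives the condition on $F^-$.

So the solutions with $\nu\ge0$ lie on a smooth semialgebraic surface, and those with $\nu=0$ form a smooth semialgebraic curve. Neither depends on $p$. The critical values of $\|z\|^2$ on these two manifolds form a semialgebraic subset of $\mathbb R$ of measure zero, hence a finite set, see [1]. For $p$ outside this set, the conditions on $F^+$ and $F^0$ hold too.

Third step: **The cases of failure.**

For odd $m$ apply Corollary 5.1. Suppose next that some $\pi_i$ is positive, so that $r_i<0$. By (12), $D_i$ has no zero on $\Sigma_+$. Hence $D_i<0$ on $\Gamma$. This forces $a>0$, that is, $\nu<1+1/(4s)$. By (11) we have $r\le2\sqrt p/\|\hat c\|$. So $s=r(1+\nu)$ is bounded on $\Gamma$, and $\Gamma$ returns to $t=0$.

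Fourth step: **The case of success.**

Let $m$ be even and all $r_i>0$. We construct a continuous function $\chi$ whose sign prevents a return.

Let $\phi\in(-\pi/2,\pi)$ be the polar angle of $(a,b)$, and put $\phi_i=\arctan\sigma_i^2$. Then

$$D_i=\sqrt{a^2+b^2}\;\frac{\sin(\phi-\phi_i)}{\cos\phi_i}.$$

Choose disjoint open intervals $I_i\ni\phi_i$ and a positive continuous function $\rho$ on $[-\pi/2,\pi]$ with $\rho=r_i$ on $I_i$. On the solutions of (11)–(12) define

$$\chi=\frac{r-\rho(\phi)}{D_1\cdots D_m}\quad\text{if }\phi\notin\{\phi_1,\dots,\phi_m\},\qquad\quad \chi=\frac{-2\lambda_i}{\sigma_ic_i\prod_{j\ne i}D_j}\quad\text{if }\phi\in I_i .$$

By (12) the definitions agree where both apply, so $\chi$ is continuous. We claim that, for large $p$, it has the following properties at the points of $\Sigma_+$ on the sphere.

(i) *$\chi\ne0$.* If $\chi=0$, then $r=\rho(\phi)$ lies in a fixed compact subinterval of $(0,\infty)$. For each $i$, either $\phi\in I_i$ and $\lambda_i=0$, or $|D_i|$ is at least a fixed positive multiple of $\sqrt{a^2+b^2}$. By (12), $\sqrt{a^2+b^2}\,\|\lambda\|$ is bounded. For these $r$, the quantity $a^2+b^2$ is bounded away from zero, since it is continuous, positive and tends to infinity with $\nu$. So $\lambda$, and by (11) also $x$, is bounded independently of $p$. For large $p$ such a point is not on the sphere.

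(ii) *$\chi>0$ if $\nu=0$.* Here $D_i=-(2/r+\sigma_i^2a)$ with $a>0$. If $r\le\max\rho$, then (12) bounds $\lambda$ and $a\lambda$, and (11) bounds $x$, independently of $p$. So for large $p$ we have $r>\max\rho$ on the sphere. Since $m$ is even, $D_1\cdots D_m>0$, and therefore $\chi>0$.

(iii) *For fixed $p$, $\chi<0$ if $s$ is small enough.* Since $r\le s$, we have $r<\min\rho$. Suppose that the $D_i$ are neither all positive nor all negative. Then $a>0$ and $D_1\ge0\ge D_m$. Hence $b>0$, $\nu>1$ and $a<r/2$. It follows that

$$0\le D_1\le D_1-D_m\le\sigma_m^2s/2 .$$

For small $s$ this contradicts (12), because $|\lambda_1|\le\sqrt p$ and $c_1r_1\ne0$. So all $D_i$ have the same sign, their product is positive, and $\chi<0$.

Now suppose that $\Gamma$ returns to $t=0$. By (11)–(12), for each $s>0$ there is at most one stationary point with $\nu=0$. For small $s$ it belongs to the initial ray of $\Gamma$. So $\Gamma$ has a last point with $\nu=0$, and from that point on it lies on the sphere. On this final ray $\chi$ is positive at the beginning by (ii) and eventually negative by (iii). This contradicts (i). By Corollary 5.1, $\Gamma$ reaches the solution of $P_p$. $\square$

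**Corollary 5.2.** *Let the entries of $B$, $c$ and $d$ be independent standard Gaussian variables, and let $\omega=(I,0,0)$. The probability that $\Gamma$ reaches the solution of $P_p$ for all sufficiently large $p$ is $2^{-m}$ if $m$ is even, and $0$ if $m$ is odd. In the complementary event, $\Gamma$ almost surely returns to $t=0$ for all sufficiently large $p$.*

**Proof:** The hypotheses of Theorem 3 hold almost surely. Given $B$ and $c$, the variables $u_i^Td$ are independent standard Gaussian variables. So the signs of $\pi_1,\dots,\pi_m$ are independent and uniformly distributed. $\square$

## 6. CONCLUSIONS

A common ball for $x$ and $\lambda$ changes what the Augmented Lagrangian embedding can compute. For regular parameters, a non-degenerate minimizer on the sphere is never reached when the number of equality constraints is odd. When that number is even, each such minimizer is reached for a set of parameters of positive measure. Even then, with the standard parameters and a large ball, only a fraction $2^{-m}$ of Gaussian linear problems is solved.

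The obstruction comes from the term $\|\lambda\|^2$ in the constraint, and this term is not needed for path-following. If only $\|x\|^2\le p$ is imposed, then $\lambda=\lambda_0-sh(x)/2$ at every stationary point, so $\lambda$ is bounded on compact intervals of $s$. The component $x$ is then stationary on the ball for

$$s(f-\lambda_0^Th)+\big(s^3+\tfrac14s^2\big)\|h\|^2+(x-x_0)^TA(x-x_0).$$

For convex $f$ and affine $h$ this function is strictly convex. The stationary points then form a graph over $0\le t<1$, and the return described in Corollary 5.1 cannot occur.

We have not treated degenerate minimizers, or methods that use jumps or arcs with a negative multiplier. We also leave open whether every non-degenerate boundary point of positive index $k\equiv m \pmod 2$ can be reached.
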